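# Efficiently Verifiable Quantum Advantage for Lossless Boson-Sampling Generative Models under Lattice Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Boson Sampling Born Machines (BSBMs) can be trained classically, but the case for deploying them on quantum hardware rests on hardness in total variation distance, which supplies no efficient test. We ask whether some efficient test is passed by a boson sampler and failed by every efficient classical algorithm that knows the interferometer. We construct such a test for the standard ideal model: single photons, one lossless passive interferometer and photon counting. A classical verifier generates a structured interferometer of polynomial size together with a secret one-bit readout map. The readout accepts a single sample from the device with overwhelming probability. Assuming learning with errors (LWE) and a lattice knowledge assumption, a classical polynomial-time algorithm given only the interferometer finds an accepted string with negligible probability. Under these assumptions, approximate boson sampling is therefore hard on this family, with no conjecture about permanents, and BSBMs cannot be spoofed in maximum mean discrepancy for an efficiently computable secret kernel. In an interactive variant, where one bit from the verifier switches a final optical stage on or off, LWE alone suffices. Neither version uses feed-forward or postselection. The main optical ingredient is a proof that a static network of single photons can create a long-range phase reference that is decodable from its own counts.

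## 1 Introduction

Kurkin et al. [1] introduced the Boson Sampling Born Machine (BSBM), showed that its maximum mean discrepancy (MMD) losses can be estimated classically, and enlarged the model with a classical readout map; see also [2]. They left open whether approximate boson sampling remains hard when the error is measured by an MMD built from specific observables. If every efficient comparison could be spoofed classically, no user could ever observe a benefit from deploying the quantum device.

Later work points mostly toward classical simulation. Parity moments can be spoofed in several regimes [3, 4], and linear statistics of the photon counts can be estimated classically [5]. The hard instances for moment matching in [3] use other quantum models. Behind the question lies an older one, the efficient verification of boson sampling [6, 7]. Hiding one heavy outcome in the interferometer is obstructed by the rigidity of contractions with large permanent [8, 9]. Cryptographic proofs of quantumness exist for qubit devices [10, 11], even at very low depth [12], but the standard route to their entangling gates in linear optics requires feed-forward [13].

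We show that an ideal, nonadaptive, single-photon boson sampler can give an efficiently verifiable proof of quantumness. Verification uses a secret key, and soundness rests on LWE and the lattice knowledge assumption used in [11]. With interaction and a one-bit delayed choice, it rests on LWE alone. To our knowledge, these are the first efficient tests for such devices that are sound against all efficient classical algorithms under assumptions unrelated to optics. The interferometers are specially constructed, and their size is a polynomial of very high degree.

Several ideas are borrowed. Hiding a measurement choice in a lattice key is due to Mahadev [14], the rewinding argument to Brakerski et al. [10], and the use of an extractor on indistinguishable keys to Arabadjieva et al. [11]. Cryptographic tests of contextuality were introduced in [15]. On the optical side we use Fourier suppression laws [16] and measurement-induced phase coherence [17], and we decode with the self-avoiding-walk method from community detection [18, 19]. Our contributions are the phase reference, a way to impose lattice constraints on such references, and a test that tolerates the low visibility of static optics.

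Section 2 fixes the model and the assumptions, and Section 3 states the results. Section 4 builds the test and the interferometer, Section 5 lists open problems, and Appendix A constructs the phase reference.

## 2 Preliminaries

Throughout, $\lambda$ is a security parameter, taken sufficiently large. PPT means classical probabilistic polynomial time, and $\mathrm{negl}$ denotes a function that is $\lambda^{-\omega(1)}$.

### 2.1 Linear optics and boson sampling

A boson sampler sends $|1^k0^{m-k}\rangle$ through an interferometer $U\in\mathcal U(m)$ and counts the photons in every output mode. We write $P_U$ for the distribution of the count vector $\mathbf s$. Photons are indistinguishable and none are lost.

We often specify only the isometry applied to the nonvacuum inputs. It extends to a unitary, and the vacuum inputs drop out of normally ordered expectation values. Since $P_U$ and $P_{U'}$ are within total variation distance $k\|U-U'\|$ [20], polynomially many bits of precision suffice. We suppress numerical rounding of this kind.

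### 2.2 Born machines and readout maps

Following [1], the BSBM is $P_U$ conditioned on having no collisions, in the regime $m\gg k^2$. The extended model also applies a readout map $f$ to $\mathbf s$.

A one-bit readout defines the positive semidefinite kernel $\kappa_f(\mathbf s,\mathbf s')=\mathbf 1[f(\mathbf s)=f(\mathbf s')]$, for which

$$\mathrm{MMD}^2_{\kappa_f}(P,Q)=2\big(P[f=1]-Q[f=1]\big)^2. \tag{1}$$

### 2.3 Lattice assumptions

Set

$$L=\lambda^4,\qquad d=\lambda+L,\qquad M=\lambda^5 .$$

Fix a prime $q\in[M^{20},2M^{20}]$, and let $B=\lfloor q/M^8\rfloor$, $K=(q-1)/2$ and $\omega=e^{2\pi\mathrm i/q}$. Absolute values and norms over $\mathbb Z_q$ refer to representatives in $(-q/2,q/2)$.

For $A\in\mathbb Z_q^{M\times d}$, we say that $x\in\mathbb Z_q^d$ *opens* $y\in\mathbb Z_q^M$ if $\|y-Ax\|_\infty\le B$. Let $\mathcal D$ be the centered discrete Gaussian of width $2\sqrt\lambda$, truncated to $[-\lambda,\lambda]$.

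**Assumption 1 (LWE [21]).** For uniform $G\in\mathbb Z_q^{M\times\lambda}$, uniform $r\in\mathbb Z_q^\lambda$ and $e\sim\mathcal D^M$, polynomial-size classical circuits distinguish $(G,Gr+e)$ from uniform with only negligible advantage.

**Assumption 2 (Lattice knowledge).** For every PPT algorithm $\mathcal A$ there is a PPT extractor $\mathcal E$ with the following property. Let $A$ be uniform, let $y=\mathcal A(A)$, and let $x$ be the output of $\mathcal E$ on $A$ and the random coins of $\mathcal A$. The probability that $y$ has an opening but $x$ is not one is negligible.

Assumption 2 is the knowledge-of-lattice-point assumption of [22, 11], restricted to uniformly random $A$. It is not falsifiable in the usual sense. It concerns classical algorithms only, and quantum analogues are known to fail if LWE is quantum-hard [23].

We also use lattice trapdoors [24]. For $d'\in\{d-1,d\}$, one can efficiently sample $A'\in\mathbb Z_q^{M\times d'}$, negligibly far from uniform, together with a basis of $\{v\in\mathbb Z^M:v^TA'\equiv0\}$ whose vectors have length at most $M$. We ignore the negligible events that this fails or that $A'$ has deficient rank. The basis has two uses.

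- **(T1)** For any target in $\mathbb Z_q^{d'}$, one can find $v$ with $v^TA'$ equal to the target and $\|v\|_\infty\le M^2$. Take any solution and reduce it modulo the basis.
- **(T2)** One can decide whether $y$ has an opening. If $y=A'x+e$ with $\|e\|_\infty\le B$, every basis vector satisfies $v\cdot y\equiv v\cdot e$ and $|v\cdot e|<q/2$ over the integers. Linear algebra then recovers $e$ and $x$.

## 3 Verifiable BSBMs

**Theorem 1 (Verifiable boson sampling).** *There is a PPT algorithm that, on input $1^\lambda$, outputs an $m$-mode interferometer $U$ for $k$ single photons, with $k^3\le m\le\mathrm{poly}(\lambda)$, and a polynomial-size circuit $f$ with one output bit, such that the following hold. Probabilities include the choice of $(U,f)$.*

1. *A sample $\mathbf s\sim P_U$ satisfies $f(\mathbf s)=1$ with probability $1-\mathrm{negl}$. The same holds for the collision-free BSBM.*
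2. *Under Assumptions 1 and 2, every PPT algorithm given only $U$ outputs a string with $f(\mathbf s)=1$ with negligible probability.*

**Corollary 2 (Spoofing and training).** *Suppose Assumptions 1 and 2 hold, and draw $(U,f)$ as in Theorem 1.*

1. *Let $Q_U$ be the output distribution of any PPT algorithm on input $U$. In expectation over $(U,f)$, its total variation distance from $P_U$ is $1-\mathrm{negl}$, and $\mathrm{MMD}^2_{\kappa_f}(P_U,Q_U)=2-\mathrm{negl}$.*
2. *No PPT algorithm, given an arbitrary interferometer and oracle access to an arbitrary polynomial-size one-bit readout, estimates the mean of that readout within $1/3$ with probability $2/3$.*

*Proof.* Part 1 follows from Theorem 1 and (1). An algorithm as in part 2 distinguishes the oracle $f$ from the zero oracle with constant advantage. When run with the zero oracle, it must therefore query a string accepted by $f$ with constant probability. Outputting a random one of its queries contradicts Theorem 1. ∎

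Part 2 explains why the classical training method of [1] cannot extend to general readouts in a black-box way.

A two-message proof of quantumness cannot be based on a quantum-hard problem by a black-box reduction [11, Sec. 1.4]. This is why Theorem 1 uses a knowledge assumption. A small amount of interaction removes it.

**Definition 1 (Delayed-choice boson sampler).** The device sends single photons through a fixed interferometer and reports the counts in some output modes. It then receives one bit, which decides whether the remaining modes pass through a second fixed interferometer, and it reports their counts. No optical element depends on a measurement outcome.

**Theorem 3 (Verification from LWE alone).** *There is an interactive protocol with a PPT verifier, consisting of polynomially many runs of polynomial-size delayed-choice boson samplers, in which the honest device is accepted with probability $1-\mathrm{negl}$. Under Assumption 1, every polynomial-size classical prover is accepted with negligible probability.*

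We outline the mechanism before giving the proofs. Spread one *probe* photon evenly over $L$ sites. For any pair $i,j$, one can jointly measure whether the photon lies in $\{i,j\}$ and the coherence between sites $i$ and $j$. The coherence is present exactly when the photon is. No assignment of one position and $L$ phases reproduces this, because sites that are all phase-correlated with the occupied site must be correlated with each other.

A lattice key hides which pair is being tested. The interferometer reports the position of the probe through an exactly conserved charge, and reports its coherences relative to phase references that obey public lattice relations. A classical prover can be forced to reveal the reference phases, which commits it to an assignment of the impossible kind.

## 4 Construction: test, soundness and optical realization

### 4.1 A lattice test

Let $\epsilon_1,\dots,\epsilon_d$ be the unit vectors of $\mathbb Z_q^d$, and put $h_j=K\epsilon_{\lambda+j}$ for $j\in[L]$. The verifier sends a matrix

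$$A=[\,G\mid u_1\cdots u_L\,]\in\mathbb Z_q^{M\times d},$$

whose rows we call $g_1,\dots,g_M$. A *response* is a triple $(y,p,\zeta)$ with $y\in\mathbb Z_q^M$, $p\in\mathbb Z_q^d$, and $\zeta\in\mathbb C^L$ satisfying $|\zeta_j|\le1$. The verifier secretly picks one of the following three tests uniformly at random.

**Image test.** Sample $A$ with a trapdoor. Accept if $y$ has an opening, using (T2).

**Charge test.** Choose $G$ and $r_1,\dots,r_L\in\mathbb Z_q^\lambda$ uniformly. Draw independent $e_{lj}\sim\mathcal D^M$ for $l\le j$, and put $e_{jl}=-e_{lj}$ for $l<j$. Set

$$e_l=\sum_{j=1}^L e_{lj},\qquad u_l=Gr_l+e_l,\qquad \alpha_l=(-r_l,0)+\epsilon_{\lambda+l}.$$

Then $A\alpha_l=e_l$, $\|e_l\|_\infty\le M$ and $h_j\cdot\alpha_l=K\delta_{jl}$. Accept if some $l^\star\in[L]$ satisfies

$$|\alpha_l\cdot p-K\delta_{ll^\star}|\le q/20\quad\text{for all }l. \tag{2}$$

**Pair test.** Choose an ordered pair $i\ne j$ uniformly. Sample the matrix $A'$, consisting of all columns except $u_j$, with a trapdoor. Let $r$ be uniform, and let $e$ be a sum of $2L-2$ independent draws from $\mathcal D^M$. Set

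$$u_j=Gr+e-u_i,\qquad \alpha=(-r,0)+\epsilon_{\lambda+i}+\epsilon_{\lambda+j},$$

so that $A\alpha=e$ and $\|e\|_\infty\le2M$. Compute an integer vector $v$ with

$$v^TA\equiv h_i-h_j,\qquad\|v\|_1\le4M^6. \tag{3}$$

Accept with probability $(1+S)/2$, where

$$I=\mathbf 1\big[|\alpha\cdot p|>q/4\big],\qquad X=\mathrm{Re}\big(\zeta_i\bar\zeta_j\,\omega^{v\cdot y}\big),\qquad S=\big(I-\lambda^{-2}(1-I)\big)X .$$

To obtain (3), it suffices that $v\cdot e=0$, that $v\cdot u_i\equiv K$, and that $v$ annihilates the other columns of $A'$, since then $v\cdot u_j\equiv-K$. If $e=0$, use (T1). Otherwise some basis vector $v_0$ has $\tau:=v_0\cdot e\ne0$, and $|\tau|\le2M^3<q$. Use (T1) to find $v_1$ that annihilates the other columns of $A'$ and has $v_1\cdot u_i\equiv\tau^{-1}K$. Then $v=\tau v_1-(v_1\cdot e)v_0$ has the required properties, with $\|v\|_\infty\le4M^5$.

By (3), whenever $x$ opens $y$,

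$$\big|\omega^{v\cdot y}-\omega^{(h_i-h_j)\cdot x}\big|\le 2\pi\cdot4M^6B/q=O(\lambda^{-10}). \tag{4}$$

### 4.2 Classical soundness

**Lemma 1 (A prover that knows an opening scores poorly).** *Suppose Assumption 1 holds. Let a polynomial-size randomized classical circuit map $A$ to a response $(y,p,\zeta)$ and a vector $x$. Let $\delta_1$ be the probability that $x$ fails to open $y$ in the image test, and let $\delta_2$ be the probability of failing the charge test. Then in the pair test,*

$$\mathbb E S\le2\delta_1+\delta_2+3\lambda^{-6}.$$

*Proof.* **Step 1: removing the trapdoor.** In the pair test, $A'$ is statistically close to uniform, and $u_j$ contains an independent LWE vector as a summand. Hence $A$ is computationally indistinguishable from uniform. Whether $x$ opens $y$ can be checked from $A$ alone, so this fails with probability at most $\delta_1+\mathrm{negl}$ in the pair test too.

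Define $\xi_l=\zeta_l\,\omega^{h_l\cdot x}$, and let $S'$ be $S$ with $X$ replaced by $\mathrm{Re}(\xi_i\bar\xi_j)$. By (4),

$$\mathbb ES\le\mathbb ES'+2\delta_1+O(\lambda^{-10}).$$

The variable $S'$ can be sampled efficiently from $(A,i,j,\alpha)$, without the trapdoor.

**Step 2: changing the key.** Take a charge-test key, choose $(i,j)$ independently, and set $\alpha=\alpha_i+\alpha_j$. We claim that this tuple $(A,i,j,\alpha)$ is computationally indistinguishable from the one in the pair test.

Put $r=r_i+r_j$ and $e=e_i+e_j$, so that $u_j=Gr+e-u_i$. The vector $r$ is uniform and independent of $(r_l)_{l\ne j}$. The term $e_{ij}$ cancels in $e$, so by symmetry of $\mathcal D$, the vector $e$ is a sum of $2L-2$ independent draws from $\mathcal D^M$.

Now $u_i$ contains the summand $Gr_i+e_{ij}$, and each $u_l$ with $l\notin\{i,j\}$ contains the summand $Gr_l+e_{ll}$. The secrets and noises of these $L-1$ LWE vectors occur nowhere else in this description of the tuple. Replacing the vectors by uniform ones, one at a time, yields the pair-test distribution up to negligible statistical distance. This proves the claim.

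**Step 3: the inequality.** With a charge-test key, $(i,j)$ is independent of the circuit's output. Suppose (2) holds. Then $I=\mathbf 1[l^\star\in\{i,j\}]$ for every pair. Writing $Z=\sum_{l\ne l^\star}\xi_l$ and summing over ordered pairs gives

$$\sum_{i\ne j}S'=2\,\mathrm{Re}(\xi_{l^\star}\bar Z)-\lambda^{-2}\Big(|Z|^2-\sum_{l\ne l^\star}|\xi_l|^2\Big)\le2|Z|-\frac{|Z|^2}{\lambda^2}+\frac L{\lambda^2}\le2\lambda^2 .$$

With this key, therefore, $\mathbb ES'\le\delta_2+2\lambda^2/(L(L-1))$. Combining the three steps proves the lemma. ∎

### 4.3 Optical realization

Single photons carry no phase, so we must first build a substitute for a laser. The following lemma is proved in Appendix A.

**Lemma 2 (Phase reference from single photons).** *There is a constant $c_0>0$ with the following property. For all $T\ge2$ and $\varepsilon\in(0,1)$, one can construct in time $\mathrm{poly}(T/\varepsilon)$ an interferometer with single-photon inputs, called a block. It has $T$ undetected output modes, called legs, each holding at most two photons. From the counts in the other modes one can compute, in time $\mathrm{poly}(T/\varepsilon)$, a label $\ell$ for each leg, taken from a fixed finite subset of the unit disk.*

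*The joint state of the $T$ label–leg pairs is within trace distance $\varepsilon$ of a mixture $\int\sigma^{\otimes T}d\mu(\sigma)$ of classical–quantum states. With $a$ the annihilation operator of a leg, the amplitude*

$$z(\sigma)=\mathrm{Tr}\big[\sigma\,(\bar\ell\otimes a)\big]$$

*satisfies $\mu(|z|\ge c_0)\ge c_0$.*

We now describe an interferometer $U_A$ that depends only on the public matrix $A$.

**Charges.** The *staircase* to $\chi\in\mathbb Z_q^d$ starts at $0$, raises the first coordinate in unit steps to $\chi_1\in\{0,\dots,q-1\}$, then raises the second, and so on. It has at most $qd$ steps. Let $\mathcal X$ be the union of the staircases to all $g_t$, all $h_j$ and all $(q-1)\epsilon_c$. This set has polynomial size. For each $\chi\in\mathcal X$ we install $\lambda$ blocks and assign *charge* $\chi$ to all their modes.

**Ports.** A *port* of charge $\chi$ takes a fresh leg $a$, with label $\ell$, from a block of that charge, together with a signal mode $b$. It counts the photons $n_0,\dots,n_3$ in four output modes with nonvacuum parts $(a+\mathrm i^tb)/2$, for $t=0,\dots,3$. The signal mode and the four detectors are assigned charge $\chi$. The *value* of the port is

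$$w=\ell\sum_{t=0}^3\mathrm i^{-t}n_t .$$

In normally ordered expectations, $w$ equals $\ell\,a^\dagger b$.

**Cells.** The signal modes come from independent *cells* of three kinds.

1. A *split cell* $(\chi,\chi')$ divides one photon evenly between two ports of charges $\chi$ and $\chi'$.
2. A *relation cell* $(\chi,c)$ sends $q^2$ single photons through the Fourier transform over $\mathbb Z_q^2$. The output mode $b_{\beta_1\beta_2}$ has charge $\beta_1\chi+\beta_2\epsilon_c$. The modes $b_{00},b_{10},b_{01},b_{11}$ enter ports, and the others are counted directly.
3. The *probe* is one photon divided evenly among $L\lambda$ ports, one on each block of the charges $h_1,\dots,h_L$.

There is a single probe. For every way of assigning blocks of the appropriate charges to the ports of a cell, we install:

- $q^{27}$ split cells $(\chi,\chi)$, for each $\chi\in\mathcal X$;
- $q^{27}$ relation cells $(\chi,c)$, whenever $\chi$ and $\chi+\epsilon_c$ both lie in $\mathcal X$;
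- $\lambda M^{16}$ split cells $(g_t,0)$, for each $t\in[M]$.

We call the last kind *row cells*. There are $\lambda^3M^{17}\le M^{18}$ of them.

In Lemma 2, take $T$ to be the largest number of ports on a block, and take $\varepsilon$ to be $\lambda^{-10}$ divided by the number of blocks. Unused legs are counted directly. Labels affect only the postprocessing, so the whole network is one static interferometer of polynomial size.

For nonempty $J\subseteq[L]$, let $P^J$ be the output distribution when the probe is instead divided evenly among its ports with charges $h_j$, $j\in J$. Thus $P^{[L]}=P_{U_A}$.

**Lemma 3 (Optical response).** *Given $A$, one can compute a response $(y,p,\zeta)$ from the counts in polynomial time so that the following hold under every $P^J$.*

1. *With certainty, $p=h_{l^\star}+\sum_tn_tg_t$ for some $l^\star\in J$ and integers $n_t\ge0$ with $\sum_tn_t\le M^{18}$.*
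2. *The pair $(y,\zeta)$ can be coupled with a random $x\in\mathbb Z_q^d$ that opens $y$ except with probability $O(\lambda^{-10})$.*
3. *In this coupling, for $i\ne j$, the quantity $\mathbb E\,\mathrm{Re}\big(\zeta_i\bar\zeta_j\,\omega^{(h_i-h_j)\cdot x}\big)$ is $\Omega(1/(\lambda|J|))$ and positive if $i,j\in J$. Otherwise it has absolute value $O(\lambda^{-10})$.*

*Proof.* **The total charge.** Ports mix only modes of equal charge. The total charge of the detected photons can therefore be evaluated before the ports.

Each block and each split cell $(\chi,\chi)$ contributes a fixed, known amount. A relation cell contributes zero. To see this, multiply each of its output modes $b_\beta$ by $\omega^{\beta\cdot\gamma}$, for any $\gamma\in\mathbb Z_q^2$. This translates the input modes and so fixes the input state. Hence $\sum_\beta n_\beta\beta\equiv0$ for every occupation pattern in its support.

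A row photon contributes $g_t$ or $0$, and the probe contributes some $h_{l^\star}$ with $l^\star\in J$. Defining $p$ as the total detected charge minus the known amounts proves part 1.

**Reduction to independent cells.** We will compute $y$ and $\zeta$ from the port values alone. Replacing each block by the mixture in Lemma 2 changes the joint law of these values by $O(\lambda^{-10})$ in total variation. It suffices to construct $x$ after this replacement.

Condition on the state $\sigma$ of every block. The port values of different cells are then independent. Within a cell, the mean of a product over distinct ports is found by substituting

$$w\mapsto\bar z\,b,\qquad \bar w\mapsto z\,b^\dagger, \tag{5}$$

where $z$ is the amplitude of the port's block. Each accuracy claim below fails with probability $e^{-\Omega(\lambda)}$, by Hoeffding's inequality. There are polynomially many claims, so we may assume that all hold.

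**Selecting blocks.** In a split cell, $|w|,|w'|\le3$ and $\mathbb E[\bar ww']=z\bar z'/2$. The cells with both ports on the same block thus estimate $|z|^2$ within $c_0^2/4$. For each charge, select the block with the largest estimate.

Except with probability $e^{-\Omega(\lambda)}$, every charge has a block with $|z|\ge c_0$. The selected amplitudes $z_\chi$ then satisfy $|z_\chi|^2\ge c_0^2/2$. Condition on the selection, use only cells attached to selected blocks from now on, and put

$$\theta_\chi=\arg z_\chi-\arg z_0\pmod{2\pi}.$$

**Measuring the relations.** In the all-ones input of a relation cell, $\langle a_\gamma^\dagger a_{\gamma'}^\dagger a_{\gamma''}a_{\gamma'''}\rangle$ equals $1$ if $\gamma\ne\gamma'$ and $\{\gamma,\gamma'\}=\{\gamma'',\gamma'''\}$, and equals $0$ otherwise. Hence

$$\langle b_{11}^\dagger b_{00}^\dagger b_{10}b_{01}\rangle=q^{-4}\sum_{\gamma\ne\gamma'\in\mathbb Z_q^2}\big(\omega^{\gamma_2'-\gamma_2}+\omega^{\gamma_1'-\gamma_1}\big)=-\frac2{q^2}.$$

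By (5),

$$\mathbb E[-\bar w_{11}\bar w_{00}w_{10}w_{01}]=\frac2{q^2}\,z_{\chi+\epsilon_c}\,z_0\,\bar z_\chi\,\bar z_{\epsilon_c}.$$

The random variable has modulus at most $(q^2+2)^4$. The argument of its empirical mean over $q^{27}$ cells is therefore a number $\Delta(\chi,c)\in[0,2\pi)$ that is within $\eta:=q^{-3}$ of $\theta_{\chi+\epsilon_c}-\theta_\chi-\theta_{\epsilon_c}$, modulo $2\pi$.

Define

$$\vartheta_c=-\frac1q\sum_{n=0}^{q-1}\Delta(n\epsilon_c,c).$$

The sum telescopes, so $q\vartheta_c$ is within $q\eta$ of $q\theta_{\epsilon_c}$ modulo $2\pi$. There is thus a unique $x_c\in\mathbb Z_q$ such that $\theta_{\epsilon_c}-\vartheta_c$ is within $\eta$ of $2\pi x_c/q$. This defines $x$. The postprocessing does not compute it.

Set $\phi(0)=0$ and $\phi(\chi+\epsilon_c)=\phi(\chi)+\vartheta_c+\Delta(\chi,c)$ along staircases. Each step adds an error of at most $2\eta$. For all $\chi\in\mathcal X$, modulo $2\pi$,

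$$\Big|\theta_\chi-\phi(\chi)-\frac{2\pi}q\,\chi\cdot x\Big|\le2qd\eta. \tag{6}$$

**The vector $y$.** The row cells give estimates $\hat\theta_t$ within $M^{-8}$ of $\theta_{g_t}$. Let $y_t$ be the nearest integer to $\frac q{2\pi}(\hat\theta_t-\phi(g_t))$, reduced modulo $q$. By (6),

$$|y_t-g_t\cdot x|\le\frac q{2\pi}\big(M^{-8}+2qd\eta\big)+\frac12\le B .$$

This proves part 2.

**The vector $\zeta$.** Let $w_j$ be the value of the probe port on the selected block of charge $h_j$. Set $\zeta_j=\frac13w_je^{\mathrm i\phi(h_j)}$, which has modulus at most $1$. Given the block states, the probe is independent of the other cells, and those cells determine the selection, $\phi$ and $x$. Conditioning on them too, (5) gives

$$\mathbb E[w_i\bar w_j]=\bar z_{h_i}z_{h_j}\,\frac{\mathbf 1[i,j\in J]}{\lambda|J|}.$$

By (6), the conditional mean of $\zeta_i\bar\zeta_j\,\omega^{(h_i-h_j)\cdot x}$ is

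$$\frac{|z_{h_i}z_{h_j}|\,\mathbf 1[i,j\in J]}{9\lambda|J|}\,\big(1+O(qd\eta)\big).$$

Since $|z_{h_i}z_{h_j}|\ge c_0^2/2$ and $\lambda|J|\le\lambda^5$, part 3 follows. ∎

We extend the response map to arbitrary strings by using default values where it is undefined and projecting each $\zeta_j$ onto the unit disk.

**Lemma 4 (Completeness).** *There is a constant $c_1>0$ such that the response computed from a sample of $P_{U_A}$ is accepted with probability at least $5/6+2c_1\lambda^{-5}$.*

*Proof.* The image test passes with probability $1-O(\lambda^{-10})$, by Lemma 3(2). In the charge test, Lemma 3(1) shows that $\alpha_l\cdot p$ differs from $K\delta_{ll^\star}$ by at most $M^{19}\le q/20$. This test always passes.

For the pair test, let $J=\{i,j\}$. By Lemma 3(1), $\alpha\cdot p$ is within $2M^{19}$ of $K$ under $P^J$, and within $2M^{19}$ of $0$ under $P^{J^c}$. So $I=1$ on the support of $P^J$, and $I=0$ on the support of $P^{J^c}$.

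The output state is linear in the state of the probe. It is thus the superposition of the two corresponding output states with amplitudes $\sqrt{2/L}$ and $\sqrt{1-2/L}$. Their supports are disjoint, so they do not interfere, and exactly

$$P_{U_A}=\tfrac2L\,P^J+\big(1-\tfrac2L\big)P^{J^c}.$$

Lemma 3(2), Lemma 3(3) and (4) now give

$$\mathbb ES=\tfrac2L\,\mathbb E_{P^J}X-\lambda^{-2}\big(1-\tfrac2L\big)\mathbb E_{P^{J^c}}X\ge\Omega(\lambda^{-5})-O(\lambda^{-10}).$$

Averaging over the three tests proves the claim. ∎

### 4.4 Proofs of the main theorems

We use the threshold direct product theorem for weakly verifiable puzzles [25], in the following form. Suppose that instances and secret checking data are generated in PPT, that answers are checked in polynomial time, and that every PPT solver fails with probability at least $\delta(\lambda)$ for all large $\lambda$. Let $t\le\mathrm{poly}(\lambda)$ and $\gamma\in(0,1)$ satisfy $\gamma^2\delta t\ge\lambda$. Then every PPT solver, given $t$ independent instances, fails on fewer than $(1-\gamma)\delta t$ of them with only negligible probability.

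*Proof of Theorem 1.* Consider first one instance, and any PPT algorithm that maps $U_A$ to a count vector. Composing it with $A\mapsto U_A$ and with the response map gives a PPT algorithm $A\mapsto(y,p,\zeta)$. Let $\delta_0$ be its probability of failing the image test.

Assumption 2 supplies an extractor for $y$. Together, the two algorithms form a circuit as in Lemma 1, with $\delta_1\le\delta_0+\mathrm{negl}$. The acceptance probability is therefore at most

$$\frac13\Big[(1-\delta_0)+(1-\delta_2)+\frac{1+2\delta_1+\delta_2+3\lambda^{-6}}2\Big]\le\frac56+\lambda^{-6}. \tag{7}$$

Now draw $t=\lambda^{12}$ independent instances and let $U$ be the direct sum of their interferometers. Permute the inputs so that the $k$ photons come first. The circuit $f$ contains all of the verifier's secrets and coins, and accepts if more than a fraction $5/6+c_1\lambda^{-5}$ of the instances pass.

Completeness follows from Lemma 4 and Hoeffding's inequality. Soundness follows from (7) and the direct product theorem, with $\delta=1/6-\lambda^{-6}$ and $\gamma=\Theta(\lambda^{-5})$.

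Finally, split every output mode evenly into $k^3$ modes, and let $f$ begin by adding their counts back together. This preserves completeness and soundness. Given the original counts, the photons choose among the new modes independently, so a collision has probability at most $1/k$. Conditioning on no collision thus at most doubles the completeness error. ∎

*Proof of Theorem 3.* Add $q^{27}$ *opening cells*, which are split cells $(\epsilon_c,0)$, for each $c\in[d]$ and each assignment of blocks. Enlarge $T$ accordingly. The beam splitters and ports of these cells form the second interferometer, and their photons and legs are the delayed modes. Everything else is counted and reported first, which determines $y$ and $\zeta$.

In the charge and pair tests, the verifier then switches the second interferometer off. The delayed legs are counted with the charges of their blocks, and the unused photons are given charge $0$. This determines $p$, and Lemma 3 and the analysis of these two tests are unchanged.

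In the image test, the verifier switches the second interferometer on. As in the proof of Lemma 3, the opening cells estimate each $\theta_{\epsilon_c}$ within $\eta$. Subtracting $\vartheta_c$, multiplying by $q/2\pi$ and rounding gives $x_c$. The verifier accepts if the resulting $x$ opens $y$. For the honest device this happens with probability $1-O(\lambda^{-10})$, so the bound of Lemma 4 holds.

Given a classical prover, copy its state after the first report and continue once with each value of the bit. This yields a circuit that outputs $(y,p,\zeta)$ and $x$, and its $\delta_1$ is exactly the prover's probability $\delta_0$ of failing the image test. Lemma 1 gives (7) without Assumption 2.

Repeat the protocol sequentially $\lambda^{12}$ times, with the same threshold as before. Assumption 1 covers nonuniform circuits, so the prover's best state at the start of a run can be hardwired. Hence (7) holds in every run conditioned on any history. Azuma's inequality gives soundness, and Hoeffding's inequality gives completeness. ∎

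## 5 Discussion and open problems

Under Assumptions 1 and 2, the deployment advantage of a BSBM can be observed by an efficient classical verifier, even though its stationary-kernel MMD losses remain classically estimable [1]. The test certifies quantum behaviour. It does not certify closeness to $P_U$ in total variation. The classical adversary receives the circuit but no samples from the device, since it could otherwise replay one.

Our kernel is secret and depends nonlinearly on the counts. Whether the Gaussian-kernel MMD of every BSBM can be spoofed to inverse-polynomial accuracy is not settled here. Neither is the existence of a public test, or of a hard decision problem with a public readout. The results also say nothing about Haar-random interferometers.

The construction is asymptotic. We have not optimized its exponents, and the loss of a single photon can spoil the total charge $p$. Finding a small or loss-tolerant version is the main obstacle to an experiment.

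## Appendix A: Construction of the phase reference

We prove Lemma 2. Let $N$ be a sufficiently large constant multiple of $T/\varepsilon$.

**The network.** For each $l\in[N]$, interfere two single photons on a balanced beam splitter and count one output. By the Hong–Ou–Mandel effect, the other output $a_l$ is left in a known Fock state $|\nu_l\rangle$. The $\nu_l$ are independent and uniform on $\{0,2\}$.

Call $l$ *bright* if $\nu_l=2$, and let $N_b$ be the number of bright sources. Call $\nu$ *typical* if $0.49N\le N_b\le0.51N$. This holds with probability $1-o(1)$.

Each source sends one tenth of its light to a leg $\tilde a_l$, whose nonvacuum part is $a_l/\sqrt{10}$. The rest goes to a *mixer*. Its detectors are indexed by pairs $o=(R,\rho)$, with $R\subset[N]$, $|R|=10$ and $\rho\in\{\pm1,\pm\mathrm i\}^R$. Their nonvacuum parts are

$$b_o=\kappa\sum_{l\in R}\rho_la_l,\qquad \kappa^2\,4^{10}\binom{N-1}9=\frac9{10}.$$

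Together with the legs, this defines an isometry.

**Moments.** For a directed edge $e=(i,j)$ with $i\ne j$, set

$$F_e(o)=\Lambda\,\rho_i\bar\rho_j\,\mathbf 1[i,j\in R],\qquad\Lambda=(N-1)/8.1 .$$

Summing over $\rho$ and then over $R$ gives

$$\sum_oF_e(o)\,b_o^\dagger b_o=a_i^\dagger a_j. \tag{8}$$

The same calculation evaluates $C_{e,e'}:=\sum_oF_e(o)\overline{F_{e'}(o)}\,b_o^\dagger b_o$:

$$C_{e,e'}=\begin{cases}\Lambda\Big(a_i^\dagger a_i+a_j^\dagger a_j+\frac8{N-2}\sum_{l\ne i,j}a_l^\dagger a_l\Big),&e'=e,\\[2pt] \frac{8\Lambda}{N-2}\,a_{j'}^\dagger a_j,&e'=(i,j'),\ j'\ne j,\\[2pt] \frac{8\Lambda}{N-2}\,a_i^\dagger a_{i'},&e'=(i',j),\ i'\ne i,\\[2pt] 0,&\text{otherwise.}\end{cases} \tag{9}$$

In the last case, no factor $\bar\rho_l\rho_{l'}$ cancels the character $F_e\overline{F_{e'}}$. That character either involves at least three coordinates or is proportional to $\rho_i^2\bar\rho_j^2$. We call the two middle cases *forks*.

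We use the factorial moment formula for photon counting. For functions $H_1,\dots,H_t$ on the detectors, the observable $\sum\prod_sH_s(o_s)$, summed over ordered tuples of distinct detected photons at detectors $o_1,\dots,o_t$, is the normally ordered product of the operators $\sum_oH_s(o)b_o^\dagger b_o$.

**The estimator.** Let $D=\lceil5\ln N\rceil$. Suppose that $\nu$ is typical and that sources $1$ and $j\ge2$ are bright. Let $\Pi_j$ be the set of self-avoiding directed paths $(e_1,\dots,e_D)$ from $1$ to $j$ through bright sources. Then $|\Pi_j|=(1-o(1))N_b^{D-1}$. Define

$$Y_j=\frac1{2^D|\Pi_j|}\sum_{(e_1,\dots,e_D)\in\Pi_j}\ \sum_{\text{distinct photons}}\ \prod_{s=1}^DF_{e_s}(o_s).$$

In all other cases set $Y_j=0$. Below, $\mathbb E$ covers both the counts and the quantum expectation on the legs.

By (8), each path contributes to $Y_j\,\tilde a_j^\dagger\tilde a_1$ exactly one factor $a_l^\dagger a_l$ at each of its $D+1$ vertices. The conditional mean given such a $\nu$ is thus $2^{D+1}/(10\cdot2^D)=1/5$. Averaging over $\nu$,

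$$\mathbb E\big[Y_j\,\tilde a_j^\dagger\tilde a_1\big]=\tfrac1{20}-o(1). \tag{10}$$

**The second moment.** We claim that

$$\mathbb E|Y_j|^2\le500. \tag{11}$$

Fix a typical $\nu$ with $1$ and $j$ bright. Expand $|Y_j|^2$ over pairs of paths $\pi,\pi'$, and over the partial matchings that record which edges of $\pi$ and $\pi'$ use the same photon. A matched pair contributes $C_{e,e'}$, and an unmatched edge contributes (8) or its adjoint.

All these polynomials have nonnegative coefficients. Moreover,

$$0\le\langle\nu_l|a_l^{\dagger s}a_l^{s'}|\nu_l\rangle\le\nu_l^{(s+s')/2}.$$

Substituting $\sqrt{\nu_l}$ for both $a_l$ and $a_l^\dagger$ therefore gives an upper bound. After this substitution an unmatched edge equals $2$, a fork is at most $2$, and $C_{e,e}\le1.52N$.

The contribution of $(\pi,\pi')$, divided by $4^D$, is thus at most

$$\prod_{e\in\pi,\,e'\in\pi'}\big(1+C_{e,e'}/4\big).$$

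A common edge contributes a factor of at most $1+0.38N\le0.8N_b$, and a fork contributes a factor of at most $2$.

Partition the common vertices of $\pi$ and $\pi'$ into maximal common directed subpaths, allowing single vertices. Suppose there are $s$ such *segments*, with $t$ edges in total. Forks occur only at the two ends of a segment, so there are at most $2s$ of them. The contribution is at most $4^s(0.8N_b)^t$.

Now fix $\pi$ and sum over $\pi'$. The term $\pi'=\pi$ is at most $4(0.8N_b)^D\le4N_b^{D-1}$, by the choice of $D$. Every other $\pi'$ has $s\ge2$ and is determined by:

- the lengths of its $s$ segments;
- the positions in $\pi$ and $\pi'$ of the $s-2$ segments that contain neither endpoint, with at most $D^2$ choices for each;
- its remaining $D+1-t-s$ vertices, with at most $N_b$ choices for each.

Since $\sum_{n\ge0}0.8^n=5$, these terms sum to at most

$$\sum_{s\ge2}20^sD^{2(s-2)}N_b^{D+1-s}=(400+o(1))\,N_b^{D-1}.$$

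Summing over $\pi$ and dividing by $|\Pi_j|^2$ proves (11).

**Computing the labels.** For typical $\nu$, a *trail* is a self-avoiding bright path from source $1$, of length $t\le D$, together with distinct detected photons whose sets $R$ contain its successive edges. Only trails contribute to the $Y_j$. Depth-first search lists them at polynomial cost per trail.

The indicator that $R$ contains $e$ is $|F_e|^2/\Lambda^2$. By the substitution above, the expected number of trails of length $t$ is at most $(1.52N^2/\Lambda^2)^t\le101^t$. The expected total is $O(N^{24})$. If there are more than $N^{25}$ trails, which has probability $O(1/N)$, stop and set every label to zero. The running time is then polynomial on every input.

Otherwise, set $\ell_j=0$ if $|Y_j|>\Gamma$. If $|Y_j|\le\Gamma$, let $\ell_j$ be $Y_j/\Gamma$ rounded to a fixed finite grid in the unit disk. By (11), truncation changes $Y_j$ by at most $500/\Gamma$ in mean, and stopping changes it by $O(N^{-1/2})$ in mean. For a large constant $\Gamma$ and a fine enough grid, we therefore have $\mathbb E|Y_j-\Gamma\ell_j|\le1/100$.

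Each leg holds at most two photons. Hence, conditioned on any counts, the mean of $\tilde a_j^\dagger\tilde a_1$ has modulus at most $2$. With (10),

$$\mathrm{Re}\,\mathbb E\big[\ell_j\,\tilde a_j^\dagger\tilde a_1\big]\ge c_2:=\frac1{40\Gamma}.$$

**Long-range order.** Let $W=\frac1{N-1}\sum_{j\ge2}\bar\ell_j\tilde a_j$. By Cauchy–Schwarz,

$$c_2^2\le\big|\mathbb E[W^\dagger\tilde a_1]\big|^2\le2\,\mathbb E[W^\dagger W].$$

The network and the labelling rule are symmetric under permutations of the sources $2,\dots,N$. The joint state of the corresponding label–leg pairs is therefore permutation invariant. The diagonal terms of $W^\dagger W$ contribute $O(1/N)$, so

$$\mathbb E\big[\ell_2\bar\ell_3\,\tilde a_2^\dagger\tilde a_3\big]\ge c_2^2/2-O(1/N). \tag{12}$$

The finite quantum de Finetti theorem [26] states the following. For a permutation-invariant state of $N-1$ systems of dimension $d_0$, the marginal on $T$ systems is within trace distance $O(d_0^2T/N)$ of some mixture $\int\sigma^{\otimes T}d\mu(\sigma)$.

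Here $d_0$ is a constant. By the choice of $N$, the error is below both $\varepsilon$ and any prescribed constant. Dephasing the labels leaves the true state unchanged and cannot increase the error, so each $\sigma$ may be taken classical–quantum.

Keep legs $2,\dots,T+1$. Count all the others, ignoring these counts when forming the labels. By (12), $\int|z|^2d\mu\ge c_2^2/4$. Since $|z|^2\le2$, it follows that

$$\mu\big(|z|^2\ge c_2^2/8\big)\ge c_2^2/16 .$$

Lemma 2 holds with $c_0=c_2^2/16$. ∎

**Remark (Role of the photon pairs).** If every source held one photon, the factor $0.8$ above would exceed $1$, and the geometric series would diverge. Concentrating the same mean intensity on a known half of the sources is what keeps the second moment bounded.

## References

1. A. Kurkin, U. Chabaud, Z. Kolarovszki, B. Bakó, Z. Zimborás, V. Dunjko. Universality of classically trainable, quantum-deployed boson-sampling generative models. arXiv:2603.11014.
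2. F. Gottlieb et al. Efficient training of photonic quantum generative models. arXiv:2603.08793.
3. A. Kurkin, R. Molteni, V. Dunjko. Towards understanding quantum advantage in generative modeling. arXiv:2612.02404.
4. G. Crognaletti et al. Train classically, deploy classically: spoofing quantum generative modeling? arXiv:2612.00529.
5. B. Seron, H. Thomas, E. Araujo, A. Arkhipov, C. Oh, L. Novo. Efficient classical algorithm for estimating linear statistics of Boson Sampling. arXiv:2609.35447.
6. S. Aaronson, A. Arkhipov. The computational complexity of linear optics. *Theory of Computing* 9, 2013.
7. S. Aaronson, A. Arkhipov. BosonSampling is far from uniform. arXiv:1309.7460.
8. S. Aaronson, H. Nguyen. Near invariance of the hypercube. *Israel J. Math.* 212, 2016.
9. R. Berkowitz, P. Devlin. A stability result using the matrix norm to bound the permanent. *Israel J. Math.* 224, 2018.
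10. Z. Brakerski, P. Christiano, U. Mahadev, U. Vazirani, T. Vidick. A cryptographic test of quantumness and certifiable randomness from a single quantum device. FOCS 2018.
11. P. Arabadjieva, A. Gheorghiu, V. Gitton, T. Metger. Single-round proofs of quantumness from knowledge assumptions. arXiv:2405.15736.
12. A. Gheorghiu. Verifiable quantum advantage in extremely low depth. arXiv:2609.01448.
13. E. Knill, R. Laflamme, G. Milburn. A scheme for efficient quantum computation with linear optics. *Nature* 409, 2001.
14. U. Mahadev. Classical verification of quantum computations. FOCS 2018.
15. A. S. Arora, K. Bharti, A. Cojocaru, A. Coladangelo. A computational test of quantum contextuality, and even simpler proofs of quantumness. arXiv:2405.06787.
16. M. Tichy, M. Tiersch, F. de Melo, F. Mintert, A. Buchleitner. Zero-transmission law for multiport beam splitters. *Phys. Rev. Lett.* 104, 2010.
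17. J. Javanainen, S. M. Yoo. Quantum phase of a Bose–Einstein condensate with an arbitrary number of atoms. *Phys. Rev. Lett.* 76, 1996.
18. L. Massoulié. Community detection thresholds and the weak Ramanujan property. STOC 2014.
19. S. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. FOCS 2017.
20. A. Arkhipov. BosonSampling is robust against small errors in the network matrix. *Phys. Rev. A* 92, 2015.
21. O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* 56, 2009.
22. J. Loftus, A. May, N. Smart, F. Vercauteren. On CCA-secure somewhat homomorphic encryption. SAC 2011.
23. T. Debris-Alazard, P. Fallahpour, D. Stehlé. Quantum oblivious LWE sampling and insecurity of standard model lattice-based SNARKs. STOC 2024.
24. J. Alwen, C. Peikert. Generating shorter bases for hard random lattices. *Theory Comput. Syst.* 48, 2011.
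25. R. Impagliazzo, R. Jaiswal, V. Kabanets. Chernoff-type direct product theorems. *J. Cryptology* 22, 2009.
26. M. Christandl, R. König, G. Mitchison, R. Renner. One-and-a-half quantum de Finetti theorems. *Commun. Math. Phys.* 273, 2007.
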